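# The exact step size threshold for iterative mixed soft-hard thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mixed soft-hard thresholding algorithm of Filipović and Jukić, which splits a patch $u\in\mathbb R^m$ into a part represented in a dictionary $D$ and at most $s$ impulses. With step size $1/L$, it is known to converge to a local minimum when $L>1+\|D\|^2$. For every $D\ne0$ and $1\le s<m$ we give a formula for a number $L_c\in(1,\,1+\|D\|^2/2]$ such that all trajectories converge, for all patches and all penalties $\|Wx\|_1$, if and only if $L>L_c$. The convergence is then linear and the limit is a local minimum. For the plain $\ell_1$ penalty, the threshold cannot be lowered within the class of dictionaries having the same $DD^T$.

We also determine a second threshold $L_b<L_c$. Below it, some trajectories are unbounded. Above it, all trajectories are bounded and, for almost every patch, converge linearly to a local minimum or to an orbit of period two. If $\|D\|<1$ and $D$ has a unique entry of largest modulus, the practical choice $L=1$ fails to converge on an open set of patches and initial points, even with the plain $\ell_1$ penalty.

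## 1 Introduction

An image patch $u\in\mathbb R^m$ affected by Gaussian and impulse noise can be restored by solving

$$\min_{x,f}\ E(x,f)=\tfrac12\|u-Dx-f\|^2+\|Wx\|_1\quad\text{subject to}\quad\|f\|_0\le s. \tag{1}$$

Here $D\in\mathbb R^{m\times n}$ is a dictionary, $Dx$ is the restored patch, and $f$ collects the impulses. The model of Filipović and Jukić [9] is the case $W=\lambda I$. Other matrices $W$ give weighted $\ell_1$ norms and anisotropic total variation. The algorithm of [9] takes a gradient step of size $1/L$ in both variables, and then soft thresholds $x$ and hard thresholds $f$. We ask for which $L$ it converges. We first recall what is known, writing $d=\|D\|$.

In [9, Proposition 1], convergence to a local minimum is obtained for $d<1$ and $L$ above the Lipschitz constant $1+d^2$ of the gradient. The argument builds on [2, 6] and gives no rate. The experiments in [9] use $L=1$, which was found to be faster but is not covered by that proposition.

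In [1], bounded proximal gradient sequences are shown to converge for general semialgebraic problems, again for $L$ above the Lipschitz constant. The Kurdyka–Łojasiewicz exponents computed in [13] turn results of this kind into linear rates for piecewise quadratic models. In the analysis of hard thresholding, the Lipschitz constant is often replaced by its restriction to sparse vectors; see for example [5].

In [21], linear convergence to a local minimum is proved for a reformulation of sparse least trimmed squares, a problem equivalent to (1) with $W=\lambda I$, up to an intercept. A line search enforces decrease of the objective. In [15], local linear convergence is proved for a proximal difference-of-convex method for sparse recovery with outliers. In [3], the blocks are updated in turn, and it is observed that a convex block tolerates a longer step. These three results concern different iterations and give sufficient conditions.

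In [11, 19, 17], synchronous networks with symmetric weights are shown to have periods at most two. We borrow from this literature the idea of a Lyapunov function that is symmetric in two consecutive states. A related functional for gradient descent appears in [14]. We also use the error bound technique of [16], and the idea of prescribing a cycle and then fitting a problem to it [12].

In this paper we replace the sufficient conditions by a necessary and sufficient one. For each dictionary and sparsity level we compute the threshold $L_c$ for convergence uniformly over $u$, $W$, initial points and resolutions of ties (Theorem 1). It is always strictly smaller than the Lipschitz constant, even the restricted one. For example, three dictionaries of norm one considered in Section 3 have $L_c=3/2$, $4/3$ and $11/10$, while their Lipschitz constant is $2$. The proof does not use decrease of $E$. We show that, above a lower threshold $L_b$, orbits of period two are the only obstruction to linear convergence, and we determine exactly when such orbits exist. This also describes the behaviour at $L=1$ under the assumption $d<1$ of [9] (Corollary 1).

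### 1.1 Notation and organization of the paper

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is a coordinate vector. For an index set $S$, the vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere. We write

$$z=(x,f),\qquad K=[D\ \ I],\qquad r(z)=u-Kz,\qquad g(x)=\|Wx\|_1 .$$

The feasible set of (1) is $\mathcal X$. It is the union of the subspaces $\mathcal X_S=\{z:\operatorname{supp}f\subseteq S\}$ with $|S|=s$. Open sets of initial points are open relative to $\mathcal X$. A sequence converges *linearly* if its error is $O(\theta^k)$ for some $\theta<1$. The letter $c$ denotes constants independent of $k$. Throughout, $D\neq0$, $1\le s<m$ and $L>0$.

Section 2 contains the results and proofs, Section 3 gives examples, and Section 4 concludes.

## 2 Main

### 2.1 The algorithm

Let $\mathcal H_s(\omega)$ be the set of all $\omega_S$, where $S$ indexes $s$ entries of $\omega$ of largest modulus. A *trajectory* is a sequence with $z^0\in\mathcal X$ and

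$$x^{k+1}=\operatorname{prox}_{g/L}\big(x^k+\tfrac1L D^Tr(z^k)\big),\qquad f^{k+1}\in\mathcal H_s\big(f^k+\tfrac1L r(z^k)\big). \tag{2}$$

Ties may be resolved differently at every step. For $W=\lambda I$ the proximal map is soft thresholding, and (2) is the iteration (10)–(11) of [9]. The pixel mask used in [9] amounts to deleting rows of $D$ and $u$, so we omit it.

We abbreviate (2) as $z^{k+1}\in T(z^k)$, where

$$T(z)=\Pi\big(z+K^Tr(z)/L\big),\qquad \Pi=\operatorname{prox}_{g/L}\times\mathcal H_s .$$

A *cycle* is a pair $(z,z')$ with $z'\in T(z)$ and $z\in T(z')$. It is *proper* if $z\ne z'$.

A set-valued map is *polyhedral* if its graph is a finite union of closed convex polyhedra. The maps $\partial g$, $\Pi$ and $T$ are polyhedral, and in particular have closed graphs. We use the following result.

**Robinson's theorem** [20, Proposition 1]. *If $F$ is polyhedral, there are $c,\varepsilon>0$ such that, whenever $\|e\|\le\varepsilon$, every point of $F(e)$ lies within $c\|e\|$ of a point of $F(0)$.*

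### 2.2 The two thresholds

The lower threshold is

$$L_b=\sup_{z,z'\in\mathcal X,\ z\ne z'}\frac{-2\langle Kz,Kz'\rangle}{\|z-z'\|^2}. \tag{3}$$

A *splitting* is a triple $(A,B,C)$ of disjoint subsets of $\{1,\dots,m\}$ with $|A|=|B|\ge1$ and $|A|+|C|=s$. It describes two distinct supports $A\cup C$ and $B\cup C$. Given a splitting and $y\in\mathbb R^m$, put

$$U=A\cup B\cup C,\qquad a=\min_{i\in A}|y_i|,\qquad b=\min_{i\in B}|y_i|.$$

For $L>1$, the equations $(2L-1)\tau-L\tau'=a$ and $(2L-1)\tau'-L\tau=b$ have the solution

$$\tau=\frac{(2L-1)a+Lb}{(L-1)(3L-1)},\qquad\tau'=\frac{La+(2L-1)b}{(L-1)(3L-1)}. \tag{4}$$

Define

$$Q_L(y)=\frac1{2L-1}\max_{(A,B,C)}\Big[\|y_U\|^2+L\tau'\|y_A\|_1+L\tau\|y_B\|_1\Big], \tag{5}$$

$$\rho(L)=\frac1{2L}\max_{\|v\|=1}\big(\|Dv\|^2+Q_L(Dv)\big). \tag{6}$$

The function $Q_L$ is continuous and homogeneous of degree two. **The upper threshold $L_c$ is the solution of $\rho(L_c)=1$ in $(1,\infty)$.** Let $\kappa\le d^2$ be the largest squared norm of a submatrix formed by at most $2s$ rows of $D$.

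**Lemma 1.**

1. *If $y\ne0$, every maximizing splitting in (5) has $a+b>0$ and $|y_i|\le\min(a,b)$ for $i\notin U$. Moreover, $Q_L(y)>\|y_{S\cup S'}\|^2/(2L-1)$ whenever $|S|=|S'|=s$.*
2. *The function $\rho$ decreases strictly and continuously from $\infty$ to $0$ on $(1,\infty)$, so $L_c$ is well defined. Also*
$$2L\rho(L)\le d^2+\frac{\kappa}{L-1},\qquad 1<L_c\le1+\frac{d^2}2. \tag{7}$$
3. *We have $1/2<L_b\le(1+d^2)/2$ and $L_b<L_c$. Both thresholds depend only on $DD^T$ and $s$.*

*Proof.* 1. The bracket in (5) is strictly increasing in each $|y_i|$, $i\in U$. At a maximizing splitting, therefore, no entry outside $U$ exceeds an entry in $U$ in modulus, since otherwise we could exchange their indices.

Suppose $a=b=0$. Then $y=y_U$ and the bracket equals $\|y\|^2$. If $y$ has at least $|A|$ nonzero entries, rearrange $U$ so that $A$ indexes only nonzero entries. Otherwise $y$ has fewer than $s$ nonzero entries, and there is a splitting with $|A|=1$, $y_A\ne0$ and $\operatorname{supp}y\subseteq A\cup C$. In both cases the new splitting has $a>0$ and a bracket larger than $\|y\|^2$, a contradiction.

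Finally, $S\cup S'$ lies in the set $U$ of some splitting. If that splitting is not maximizing, the claimed strict inequality is immediate. If it is maximizing, the inequality follows from $a+b>0$.

2. The coefficients of $a$ and $b$ in $L\tau/(2L-1)$ and $L\tau'/(2L-1)$ are

$$\frac{L}{(L-1)(3L-1)}\quad\text{and}\quad\frac{L^2}{(2L-1)(L-1)(3L-1)}.$$

Both decrease in $L$ and tend to infinity as $L\downarrow1$. Thus the continuous function $\rho$ is strictly decreasing. Taking $y=Dv$ and $A=\{i\}$ with $y_i\ne0$ shows that $\rho(L)\to\infty$ as $L\downarrow1$.

Since $|A|=|B|$, the Cauchy–Schwarz inequality gives

$$b\|y_A\|_1+a\|y_B\|_1\le2\|y_A\|\|y_B\|\le\|y_{A\cup B}\|^2.$$

Also $a\|y_A\|_1+b\|y_B\|_1\le\|y_{A\cup B}\|^2$. By (4), it follows that $\tau'\|y_A\|_1+\tau\|y_B\|_1\le\|y_U\|^2/(L-1)$, and so

$$Q_L(y)\le\max_{|U|\le2s}\frac{\|y_U\|^2}{L-1}. \tag{8}$$

This gives the first inequality of (7), and $\rho(L)\to0$ as $L\to\infty$. At $L=L_c$ it gives $2L_c\le d^2L_c/(L_c-1)$, which is the upper bound on $L_c$.

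3. The upper bound on $L_b$ follows from $-4\langle Kz,Kz'\rangle\le\|K(z-z')\|^2$ and $\|K\|^2=1+d^2$. Taking $z=-z'=K^Te_i$ gives

$$L_b\ge(1+\|D^Te_i\|^2)/2, \tag{9}$$

which exceeds $1/2$ for some $i$.

Now let $L=L_c$, $z\in\mathcal X_S$, $z'\in\mathcal X_{S'}$, $z-z'=(v,h)\ne0$ and $y=Dv$. Then

$$2L\|z-z'\|^2-\|K(z-z')\|^2=2L\|v\|^2-\|y\|^2-2\langle y,h\rangle+(2L-1)\|h\|^2 .$$

This is positive if $y=0$. If $y\neq0$, minimizing over $h$ and using part 1 shows that it exceeds $2L\|v\|^2-\|y\|^2-Q_L(y)\ge0$. By compactness, the supremum of $\|K(z-z')\|^2/(2\|z-z'\|^2)$ is less than $L_c$. Hence $L_b<L_c$.

The ellipsoid $\{Dv:\|v\|\le1\}$ depends only on $DD^T$, which gives the last claim for $L_c$. When the ratio in (3) is positive, projecting $x$ and $x'$ onto the row space of $D$ cannot decrease it. On that space $\|x\|^2=\langle Dx,(DD^T)^+Dx\rangle$, which gives the claim for $L_b$. □

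### 2.3 Fixed points and cycles

For a pair $(z,z')$, write $r=r(z)$, $r'=r(z')$, $v=x-x'$, $h=f-f'$, $y=Dv$, and

$$\xi=D^Tr'-Lv,\qquad\xi'=D^Tr+Lv,\qquad p=r'/L-h,\qquad p'=r/L+h. \tag{10}$$

Thus $f'+r'/L=f+p$ and $f+r/L=f'+p'$. The pair is a cycle if and only if it lies in some $\mathcal X_S\times\mathcal X_{S'}$ for which

$$\xi\in\partial g(x),\qquad\xi'\in\partial g(x'),\qquad p_S=0,\qquad p'_{S'}=0, \tag{11}$$

$$\|p\|_\infty\le\min_{i\in S}|f_i|,\qquad\|p'\|_\infty\le\min_{i\in S'}|f'_i|. \tag{12}$$

Since $r'-r=y+h$, every pair satisfies

$$(2L-1)h=y+L(p'-p),\qquad\langle\xi-\xi',v\rangle=\|y\|^2+\langle y,h\rangle-2L\|v\|^2. \tag{13}$$

The next lemma is Lemma 3 of [9], here for all $L$ and $W$.

**Lemma 2.** *Every fixed point $z\in T(z)$ is a local minimum of (1).*

*Proof.* Apply (11) and (12) with $z'=z$, so that $\xi=D^Tr$ and $p=r/L$. If $\|f\|_0=s$, then $z$ minimizes the convex function $E$ on $\mathcal X_S$, and this subspace contains all feasible points near $z$. If $\|f\|_0<s$, then (12) gives $r=0$. Hence $0\in\partial g(x)$, and $z$ is a global minimum. □

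**Lemma 3.** *If $L>L_c$, there is no proper cycle, for any $u$ and $W$.*

*Proof.* Take a cycle. We first show that $\langle y,h\rangle\le Q_L(y)$, and that $y=0$ implies $h=0$.

If $S=S'$, then (11) and (13) give $h=y_S/(2L-1)$, and both claims follow, using Lemma 1.

Otherwise consider the splitting $A=S\setminus S'$, $B=S'\setminus S$, $C=S\cap S'$. Put $t=\min_A|h_i|$ and $t'=\min_B|h_i|$. Since $h_A=f_A$ and $h_B=-f'_B$, (12) gives $\|p\|_\infty\le t$ and $\|p'\|_\infty\le t'$. By (11) and (13),

$$(2L-1)|h_i|\le\begin{cases}|y_i|+Lt',&i\in A,\\ |y_i|+Lt,&i\in B,\\ |y_i|,&i\in C.\end{cases} \tag{14}$$

Taking minima gives $(2L-1)t-Lt'\le a$ and $(2L-1)t'-Lt\le b$. The coefficients in (4) are positive, so $t\le\tau$ and $t'\le\tau'$. As $h$ vanishes outside $U$, substitution in (14) proves both claims.

Monotonicity of $\partial g$ and (13) now give

$$0\le\|y\|^2+Q_L(y)-2L\|v\|^2\le2L(\rho(L)-1)\|v\|^2 .$$

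Since $\rho(L)<1$, we get $v=0$. Hence $y=0$ and $h=0$. □

We call a cycle *strict* if the following three conditions hold:

- both inequalities in (12) are strict;
- $y$ is not identically zero on the symmetric difference of $S$ and $S'$;
- every $\tilde x$ with $\xi\in\partial g(\tilde x)$ is a multiple of $v$.

**Lemma 4.** *Let $1/2<L\le L_c$. Then a proper cycle exists for some $u$ and $W$. If $L<L_c$, the cycle can be taken strict and $W$ invertible. In that case, for every $\lambda>0$, a strict cycle also exists for $W=\lambda I$, some $u$, and some dictionary $\hat D$ with $\hat D\hat D^T=DD^T$.*

*Proof.* *Step 1: parameters.* We choose a unit vector $v$, a splitting, and $t,t'>0$ such that, with $y=Dv$, we have $a+b>0$, $|y_i|\le L(t+t')$ for $i\notin U$, and

$$\begin{gathered}(2L-1)t-Lt'\le a,\qquad(2L-1)t'-Lt\le b,\\ 2L\le\|y\|^2+\frac{\|y_U\|^2+Lt'\|y_A\|_1+Lt\|y_B\|_1}{2L-1}.\end{gathered} \tag{15}$$

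If $L<L_c$, all three inequalities in (15) will be strict.

For $L>1$, take maximizers in (5) and (6), and put $t=\tau-\varepsilon$ and $t'=\tau'-\varepsilon$. Here $\varepsilon=0$ if $L=L_c$, and $\varepsilon>0$ is small otherwise. The requirements follow from $\rho(L)\ge1$, with strict inequality for $L<L_c$, together with Lemma 1 and $\tau+\tau'=(a+b)/(L-1)$.

For $L\le1$, take any $v$ with $y\ne0$, a splitting with $A=\{i\}$ and $y_i\ne0$, and $t=t'+a/2$. The first two inequalities in (15) are then strict. The remaining requirements hold strictly for large $t'$.

*Step 2: impulses and residuals.* Choose signs $\sigma_i=\pm1$ with $\sigma_iy_i=|y_i|$. Put $S=A\cup C$, $S'=B\cup C$, and

$$p=-t\sigma_B+\frac{t\,y_{U^c}}{L(t+t')},\qquad p'=t'\sigma_A-\frac{t'\,y_{U^c}}{L(t+t')},\qquad h=\frac{y+L(p'-p)}{2L-1}.$$

Then $p_S=p'_{S'}=0$, $\|p\|_\infty=t$, $\|p'\|_\infty=t'$, and $h$ vanishes outside $U$. By (15), $|h_i|\ge t$ on $A$ and $|h_i|\ge t'$ on $B$. For large $R$, the vectors

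$$f=h_A+h_C+R\mathbf 1_C,\qquad f'=-h_B+R\mathbf 1_C$$

satisfy $f-f'=h$ and (12), strictly if $L<L_c$.

Set $r=L(p'-h)$ and $r'=L(p+h)$, so that $r'-r=y+h$. For any $x,x'$ with $x-x'=v$, the patch $u=Dx+f+r$ then has $r(z)=r$ and $r(z')=r'$. It remains to choose $x$, $x'$ and $g$ so that the vectors $\xi,\xi'$ in (10) are subgradients.

*Step 3: the penalty.* Extend $q_1=v$ to an orthonormal basis $q_1,\dots,q_n$, and let $\xi_j,\xi'_j$ be coordinates in this basis. The fraction in (15) equals $\langle y,h\rangle$. Thus (13) gives $\xi_1\ge\xi_1'$, strictly if $L<L_c$. Put

$$\lambda=\max(\xi_1,-\xi'_1)=\max(|\xi_1|,|\xi_1'|).$$

Take $(x,x')=(v,0)$ if $\lambda=\xi_1$, and $(x,x')=(0,-v)$ otherwise. Choose $\Lambda>0$ larger than all $|\xi_j|$ and $|\xi'_j|$ with $j\ge2$, and let

$$g(\tilde x)=\lambda|\langle q_1,\tilde x\rangle|+\Lambda\sum_{j\ge2}|\langle q_j,\tilde x\rangle| .$$

Then (11) holds, so we have a proper cycle. If $L<L_c$, then $\lambda>0$, so $W$ is invertible. The cycle is then strict, because $a+b>0$ and $|\xi_j|<\Lambda$ for $j\ge2$.

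For the last assertion, take $\Lambda=N\lambda$ with $N$ an integer. Let $\hat D$ consist of the column $Dq_1$ and $N^2$ copies of $Dq_j/N$ for each $j\ge2$. Then $\hat D\hat D^T=DD^T$. Replace $v$ by $e_1$ in the choice of $x,x'$. The residuals are unchanged. The new $\xi$ has first entry $\xi_1$, and its other entries $\xi_j/N$ have modulus less than $\lambda$. The same holds for $\xi'$. So the cycle is strict for $W=\lambda I$. Multiplying $u$, $z$, $z'$ and $\lambda$ by a common positive factor gives any prescribed $\lambda$. □

### 2.4 Convergence of the iterative algorithm

We first write the algorithm as alternating minimization of a symmetric function. We then show that, for $L>L_b$, pairs of consecutive iterates approach the set of cycles linearly. After two lemmas on failure of convergence, we assemble the theorem.

On $\mathcal X\times\mathcal X$ define

$$V(z,z')=g(x)+g(x')+\langle r(z),r(z')\rangle+\tfrac L2\|z-z'\|^2 .$$

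This is a symmetrized form of the surrogate function of [6, 2]. Up to a term independent of $z'$, it equals $g(x')+\frac L2\|z'-z-K^Tr(z)/L\|^2$. Hence $T(z)=\operatorname{argmin}_{\mathcal X}V(z,\cdot)$. By symmetry, $V_k=V(z^k,z^{k+1})$ is nonincreasing along every trajectory, for every $L>0$. Put

$$\eta_k=\big(2(V_k-V_{k+1})/L\big)^{1/2}.$$

We will also use the expansion

$$\begin{gathered}V(z,z')=g(x)+g(x')+\|u\|^2-\langle u,K(z+z')\rangle+\Phi(z,z'),\\ \Phi(z,z')=\langle Kz,Kz'\rangle+\tfrac L2\|z-z'\|^2.\end{gathered} \tag{16}$$

For $P=(S,S')$, let $V_P$ be the restriction of $V$ to $\mathcal X_S\times\mathcal X_{S'}$. Differentiation shows that (11) is exactly the stationarity condition for $V_P$.

**Lemma 5.** *Let $L>L_b$. Each $V_P$ is convex and attains a minimum value $\gamma_P$, and its minimizers are the solutions of (11). The vectors $Kz$ and $Kz'$ are bounded on every sublevel set of $V$.*

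*Proof.* By (3),

$$\Phi(z,z')\ge\tfrac12(L-L_b)\|z-z'\|^2. \tag{17}$$

A nonnegative quadratic form on a subspace is convex, so $V_P$ is convex. Moreover,

$$\|K(z+z')\|^2\le4\Phi+\|K(z-z')\|^2\le c\,\Phi .$$

Hence $V\ge\Phi-c\sqrt\Phi$. So $V$ is bounded below, and on its sublevel sets $\Phi$, $K(z+z')$ and $K(z-z')$ are bounded. Finally, $V_P$ is quadratic on each of finitely many polyhedra covering its domain. A quadratic function bounded below on a polyhedron attains its minimum there [10]. □

For $k\ge1$, let $S_k$ be the index set selected in computing $f^k$, and put $P_k=(S_k,S_{k+1})$. Near a tie, $f^{k+2}$ can be far from $f^k$ although $\eta_k$ is small. The next lemma avoids this difficulty by comparing with a step on the old support.

**Lemma 6.** *Let $L>L_b$. Along every trajectory, $\eta_k\to0$ linearly, and $\|x^{k+2}-x^k\|\le\eta_k$ for $k\ge1$. For all large $k$:*

1. *$\gamma_{P_k}=V_\infty:=\lim_j V_j$;*
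2. *$(z^k,z^{k+1})$ is within $c\eta_k$ of a minimizer of $V_{P_k}$;*
3. *$(z^k,z^{k+1})$ is within $c\eta_k$ of a cycle.*

*Proof.* By Lemma 5, $V_\infty$ is finite, so $\eta_k\to0$. Put

$$\omega=f^{k+1}+r(z^{k+1})/L,\qquad\hat z=(x^{k+2},\omega_{S_k}).$$

The point $\hat z$ minimizes the $L$-strongly convex function $V(\cdot,z^{k+1})$ on $\mathcal X_{S_k}$. Therefore

$$V_{k+1}\le V(\hat z,z^{k+1})\le V_k-\tfrac L2\|\hat z-z^k\|^2. \tag{18}$$

This gives $\|x^{k+2}-x^k\|\le\|\hat z-z^k\|\le\eta_k$.

At $(\hat z,z^{k+1})$, zero is a partial subgradient of $V_{P_k}$ in the first argument. At $(z^k,z^{k+1})$, zero is a partial subgradient in the second. The arguments are coupled only through a bilinear term. So $V_{P_k}$ has a subgradient $\zeta$ at $(\hat z,z^{k+1})$ with

$$\|\zeta\|\le\|K^TK-LI\|\,\eta_k .$$

Apply Robinson's theorem to the finitely many polyhedral maps $(\partial V_P)^{-1}$. For large $k$, the point $(\hat z,z^{k+1})$ is within $c\eta_k$ of a minimizer of $V_{P_k}$. This proves assertion 2. The subgradient inequality and (18) give

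$$V_{k+1}-c\eta_k^2\le\gamma_{P_k}\le V_k .$$

Thus $\gamma_{P_k}\to V_\infty$. There are finitely many values $\gamma_P$, so assertion 1 follows. Consequently, for large $k$,

$$V_{k+1}-V_\infty\le c(V_k-V_{k+1}),\qquad\text{that is,}\qquad V_{k+1}-V_\infty\le\frac c{1+c}(V_k-V_\infty).$$

Hence $\eta_k\to0$ linearly.

For assertion 3, note that (18) gives

$$\|\omega_{S_{k+2}}\|^2-\|\omega_{S_k}\|^2=\tfrac2L\big(V(\hat z,z^{k+1})-V_{k+1}\big)\le\eta_k^2 .$$

The set $S_{k+2}$ maximizes $\|\omega_S\|$. Exchanging one index of $S_k$ therefore shows that $\omega_j^2-\omega_i^2\le\eta_k^2$, and hence $|\omega_j|\le|\omega_i|+\eta_k$, for all $i\in S_k$ and $j\notin S_k$. Soft threshold the entries of $\omega$ outside $S_k$ by $\eta_k$. The resulting vector $\tilde\omega$ satisfies $\omega_{S_k}\in\mathcal H_s(\tilde\omega)$ and $\|\tilde\omega-\omega\|\le\sqrt m\,\eta_k$.

Now consider the polyhedral map

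$$F(e,e')=\big\{(z,z'):\ z\in\Pi(z'+K^Tr(z')/L+e),\ \ z'\in\Pi(z+K^Tr(z)/L+e')\big\}.$$

The set $F(0,0)$ is the set of cycles. We have $(\hat z,z^{k+1})\in F(e,e')$ for

$$e=(0,\tilde\omega-\omega),\qquad e'=(I-K^TK/L)(z^k-\hat z).$$

Both vectors are $O(\eta_k)$, so Robinson's theorem proves assertion 3. □

**Lemma 7.** *Let $L>L_b$, and let $(z,z')$ be a strict cycle for the patch $u_0$. For all $(u,z^0)$ in a neighbourhood of $(u_0,z)$, the sequence $Dx^k$ does not converge.*

*Proof.* We first show that $(z,z')$ is the only minimizer of $V_P$, where $P=(S,S')$. Let $(z+w,z'+w')$ be a minimizer. Then $V_P$ is constant on the segment joining the two. All terms in (16) are convex, so $\Phi(w,w')=0$. By (17), $w=w'$, and then $Kw=0$.

The second minimizer therefore has the same $v$, $r'$ and $\xi$ as the first. By strictness, $w=(\beta v,\varphi)$ for some scalar $\beta$, where $\operatorname{supp}\varphi\subseteq S\cap S'$. The equation $\beta y+\varphi=0$, restricted to the symmetric difference of $S$ and $S'$, gives $\beta=0$. Hence $w=0$.

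On any small sphere about $(z,z')$, the minimum of $V_P$ exceeds its value at the centre. This persists for $u$ near $u_0$. By convexity, $V_P$ then has a minimizer $(z_u,z'_u)$ that tends to $(z,z')$ as $u\to u_0$. It satisfies (11), and by continuity it satisfies (12) strictly, so it is a cycle. Also by continuity, there is $\varepsilon>0$, independent of $u$ near $u_0$, such that $T$ must select $S'$ on the $\varepsilon$-ball about $z_u$, and $S$ on the $\varepsilon$-ball about $z'_u$.

The inequality $\Phi\ge0$ says that

$$\langle w',(I-K^TK/L)w\rangle\le\tfrac12(\|w\|^2+\|w'\|^2)\qquad(w\in\mathcal X_S,\ w'\in\mathcal X_{S'}).$$

So $I-K^TK/L$, followed by projection onto $\mathcal X_{S'}$, has norm at most one on $\mathcal X_S$. The same holds with $S$ and $S'$ exchanged. The map $\operatorname{prox}_{g/L}$ is nonexpansive, and all feasible points near $z$ lie in $\mathcal X_S$. A trajectory starting near $z$ therefore alternates between the two $\varepsilon$-balls forever. Since $Dx\ne Dx'$, taking $\varepsilon$ small proves the lemma. □

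**Lemma 8.** *Let $L<L_b$. For every $u$ and $W$, there is a nonempty open set of initial points from which all trajectories are unbounded.*

*Proof.* Divide the cycles into finitely many classes according to $S$, $S'$ and the sign vectors of $Wx$ and $Wx'$. Consider the line through two cycles of one class. On an open interval containing both, the sign vectors are constant. There $g(x)$ and $g(x')$ are affine and $V$ is quadratic. By (11), the derivative of this quadratic vanishes at both cycles, so it is constant. Thus $V$ takes finitely many values on cycles. Let $V_*$ be the least one, or $+\infty$ if there is no cycle.

By (3), $\Phi$ is negative at some feasible pair. Scaling this pair and using (16) gives a pair $(\bar z,\bar z')$ with $V(\bar z,\bar z')<V_*$. For all $z^0$ near $\bar z$ we then have $V_0\le V(z^0,\bar z')<V_*$.

Suppose such a trajectory is bounded. Then $V_k$ converges, and a subsequence of $(z^k,z^{k+1},z^{k+2})$ tends to some $(z,z',z'')$. We have $z'\in T(z)$, $z''\in T(z')$ and $V(z',z)=V(z',z'')$. Hence $z\in T(z')$. So $(z,z')$ is a cycle with value below $V_*$, a contradiction. □

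We can now prove the main result.

**Theorem 1.** *Let $D\ne0$ and $1\le s<m$, and define $L_b<L_c$ by (3)–(6).*

**(a)** *If $L>L_c$, then for every $u$ and $W$, every trajectory of (2) converges linearly to a fixed point, which is a local minimum of (1).*

**(b)** *If $L\le L_c$, there are $u$, $W$ and a trajectory that does not converge. If $L<L_c$, this also occurs for $W=\lambda I$, with any prescribed $\lambda>0$, for some dictionary $\hat D$ with $\hat D\hat D^T=DD^T$. If $L_b<L<L_c$, then in both settings the restored patches fail to converge on a nonempty open set of pairs $(u,z^0)$.*

**(c)** *If $L>L_b$, then for every $u$ and $W$, every trajectory is bounded, and $x^{2k}$ and $x^{2k+1}$ converge linearly. For $u$ outside a Lebesgue null set depending only on $D,W,s,L$, every trajectory converges linearly either to a local minimum or to an orbit of period two.*

**(d)** *If $L<L_b$, then for every $u$ and $W$, all trajectories from some nonempty open set of initial points are unbounded.*

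*Proof.* (a) By Lemma 3, every cycle has the form $(z,z)$. Since $L>L_c>L_b$, Lemma 6 gives $\|z^{k+1}-z^k\|\le c\eta_k$ for large $k$, with $\eta_k\to0$ linearly. So $z^k$ converges linearly. The limit is a fixed point because the graph of $T$ is closed, and Lemma 2 applies.

(b) For $1/2<L\le L_c$ use Lemma 4. For $L\le1/2<L_b$ use Lemma 8. The last assertion follows from Lemmas 4 and 7, since $D$ and $\hat D$ have the same thresholds.

(c) Lemma 6 gives linear convergence of $x^{2k}$ and $x^{2k+1}$. By Lemma 5, $Kz^k$ is bounded, and hence so is $f^k=Kz^k-Dx^k$.

Now regard $\gamma_P$ as a function of $u$. By (16), $\gamma_P(u)-\|u\|^2$ is a finite-valued infimum of affine functions. It is therefore concave, and $\gamma_P$ is locally Lipschitz. A locally Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set [8, Section 3.1]. Apply this to each $\gamma_P$ and each difference $\gamma_P-\gamma_{P'}$. Outside a null set, all $\gamma_P$ are differentiable, and

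$$\gamma_P(u)=\gamma_{P'}(u)\quad\Longrightarrow\quad\nabla\gamma_P(u)=\nabla\gamma_{P'}(u). \tag{19}$$

Fix such a $u$, and let $(z,z')$ minimize $V_P$. As a function of the patch, $V(z,z')$ is a smooth majorant of $\gamma_P$ that touches it at $u$. Hence $r(z)+r(z')=\nabla\gamma_P(u)$. By (19) and assertions 1 and 2 of Lemma 6, each trajectory has a vector $G$ with

$$r(z^k)+r(z^{k+1})=G+O(\eta_k).$$

Subtracting consecutive relations gives $K(z^{k+2}-z^k)=O(\eta_k+\eta_{k+1})$. Since $\|x^{k+2}-x^k\|\le\eta_k$, the same estimate holds for $f^{k+2}-f^k$. So $z^{2k}$ and $z^{2k+1}$ converge linearly, and their limits form a cycle. If the limits coincide, Lemma 2 applies.

(d) This is Lemma 8. □

For the step size used in the experiments of [9], failure of convergence generically requires no change of dictionary or penalty.

**Corollary 1.** *Let $d<1$, $L=1$ and $W=\lambda I$ with $\lambda>0$. Then the conclusions of Theorem 1(c) hold. If $D$ has a unique entry of largest modulus, then $Dx^k$ fails to converge on a nonempty open set of pairs $(u,z^0)$.*

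*Proof.* Lemma 1 gives $L_b<1$, which proves the first statement.

Let $\alpha=|D_{il}|$ be the largest modulus, and let $\alpha'<\alpha$ bound all other moduli. Carry out Steps 1 and 2 of Lemma 4 with $v=e_l$, $A=\{i\}$, $B=\{j\}$ for some $j\ne i$, and $t'\to\infty$. For $L=1$ we have $r'=y+p'$ and $r=p-y$. Thus

$$\xi=t'\sigma_iD^Te_i+O(1),\qquad\xi'=-t'\sigma_jD^Te_j+O(1).$$

The $l$-th entry of $\xi$ is $\alpha t'+O(1)$. Its other entries, and all entries of $\xi'$, have modulus at most $\alpha't'+O(1)$. For large $t'$, take $x=e_l$, $x'=0$, and the $l$-th entry of $\xi$ as the penalty weight. This gives a strict cycle. Rescale it to the prescribed $\lambda$ and apply Lemma 7. □

### 2.5 Implementation details

It is not necessary to evaluate (6) in order to choose a step. By (7), Theorem 1(a) applies whenever

$$L>1\qquad\text{and}\qquad(2L-d^2)(L-1)>\kappa. \tag{20}$$

Here $\kappa$ may be replaced by either of two upper bounds: $d^2$, or the sum of the $\min(2s,m)$ largest squared row norms of $D$. The first gives the rule $L>1+d^2/2$. Deleting rows increases neither $d$ nor $\kappa$, so one value of $L$ satisfying (20) serves for every mask that retains more than $s$ pixels. Under the normalization $d<1$ of [9], the value $L=3/2$ always satisfies (20).

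## 3 Examples

All values in this section are exact. Table 1 compares $L_c$ with the Lipschitz constant for three dictionaries.

**Table 1.** Thresholds for dictionaries with $d=1$.

| Dictionary | Lipschitz constant | $L_c$ |
|---|---|---|
| Tight frame, any $s$ | $2$ | $3/2$ |
| One atom supported on one pixel, any $s$ | $2$ | $4/3$ |
| One constant atom, $m=50$, $s=3$ | $2$ | $11/10$ |

*Tight frames.* Let $DD^T=d^2I$. Taking $y=d(e_1+e_2)/\sqrt2$, $A=\{1\}$ and $B=\{2\}$ gives equality in (7). Thus $L_c=1+d^2/2$. By (9) and Lemma 1, $L_b=(1+d^2)/2$. Both bounds in terms of $d$ are therefore attained.

*A single-pixel atom.* For $D=e_1$, a maximizing splitting has $A=\{1\}$, $a=1$ and $b=0$. Then $Q_L(e_1)=(2L-1)/((L-1)(3L-1))$. The equation $\rho(L)=1$ becomes $6L^2-11L+4=0$, so $L_c=4/3$. Here (20) would require $L>3/2$.

*A constant atom.* For $D=\mathbf 1/\sqrt m$ and $2s\le m$, equality holds in (8) with $|A|=|B|=s$. Hence $(2L_c-1)(L_c-1)=2s/m$. As $s/m\to0$, the ratio of the admissible step range to the classical one tends to two.

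*The restricted Lipschitz constant.* For an arbitrary dictionary let $L=L_c$. By (6) and (8), there are a unit vector $v$ and a set $U$ with $|U|\le2s$ such that $y=Dv$ satisfies $\|y\|^2+\|y_U\|^2/(L-1)\ge2L$. For $w=(v,\,y_U/(L-1))$ this gives

$$\|Kw\|^2-L\|w\|^2\ge L>0 .$$

So $L_c$ is strictly below the Lipschitz constant even when that constant is restricted to differences of feasible points.

*A cycle reached from zero.* Let $D=(1/2,\,0)^T$, $u=(16,15)^T$, $\lambda=4$, $s=1$ and $L=1$. Starting from $x=0$ and $f=0$, the algorithm of [9] produces

$$\big(4,(16,0)\big),\quad\big(0,(0,15)\big),\quad\big(4,(16,0)\big),\quad\dots$$

No tie occurs at any step.

## 4 Conclusions

Mixed soft-hard thresholding converges for all patches, penalties $\|Wx\|_1$, initial points and resolutions of ties exactly when $L>L_c$. It then converges linearly to a local minimum. Between $L_b$ and $L_c$, for almost every patch, the only other possible limit is an orbit of period two.

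The threshold is a worst-case quantity. For the plain $\ell_1$ penalty it is sharp over dictionaries with a given $DD^T$, but we have not excluded that a particular dictionary in this class allows a smaller $L$. Our example at $L=L_c$ uses ties, and we make no claim about boundedness at $L=L_b$. The linear rates come from polyhedral error bounds and are not explicit.
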